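\documentclass{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\OCT}{\mathrm{OCT}}
\newcommand{\Sol}{\mathrm{Sol}}
\newcommand{\Solfs}{\mathrm{Sol}_{\mathrm{fs}}}
\newcommand{\Forb}{\mathrm{Forb}}
\newcommand{\Conf}{\mathit{Conf}}
\newcommand{\Acc}{\mathit{Acc}}
\newcommand{\Run}{\mathit{Run}}
\newcommand{\Live}{\mathit{Live}}
\newcommand{\Start}{\mathit{Start}}
\newcommand{\Dead}{\mathit{Dead}}
\newcommand{\toreg}{\to_{\mathrm{reg}}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cT}{\mathcal{T}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\title{Decentralized Observation of Discrete-Event Systems:\\
In Every Decidable Architecture, At Least One Can Tell\\
within Boundedly Many Rounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

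\begin{document}
\maketitle

\section{Introduction}

When several agents each see a part of what a plant does, a designer wants an architecture for combining their decisions that solves many problems, together with an algorithm that says which problems it solves. These two wishes pull in opposite directions. Joint observability (JO) is as permissive as possible, but it is undecidable~\cite{TripakisIPL}. The {\em at least one can tell} condition (OCT) of Tripakis and Rudie~\cite{TR} is decidable and comes with finite-state observers, but it is restrictive. This paper determines how far one can go from OCT towards JO while keeping an algorithm.

We consider any fixed number $n\ge 2$ of agents, and all regular plants and specifications, with the alphabets part of the input. An {\em architecture} is any family of fusion rules, under which the agents are free to choose their local decision functions. The rules may have infinitely many local decisions and need not be computable. Solvability in an architecture is {\em downward closed}: if it holds for a problem, then it holds for every problem that the agents can translate locally into that one. Let $\OCT_k$ say that no behavior is left after $k$ rounds of discarding the behaviors for which some agent can tell. Up to indexing, this is the inference hierarchy of Kumar and Takai~\cite{KT}. We prove the following.

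\begin{itemize}
\item A downward closed condition is decidable if and only if it is decided by an algorithm that never reads the automata, and only asks whether given finite trees of indistinguishable behaviors occur (Theorem~\ref{thm_normal}). We also characterize the semi-decidable downward closed conditions (Theorem~\ref{thm_semi}).
\item Every decidable downward closed condition that implies JO implies $\OCT_k$ for one fixed $k$. Among the semi-decidable ones there is a weakest, namely ``$\OCT_k$ for some $k$'', and it is undecidable (Theorem~\ref{thm_optimal} and Corollary~\ref{cor_undecidable}). Thus every architecture with decidable solvability is subsumed by one level of the inference hierarchy.
\item If solvability in an architecture is semi-decidable, then finite-state observers suffice for every problem that it solves (Theorem~\ref{thm_finite}).
\end{itemize}

The closest earlier results are the undecidability of the exclusive-or rule~\cite{Yin}, and a dichotomy for homomorphisms from automatic structures to one finite target, where decidability amounts to having finitely many obstructions~\cite{CM}. We show that for infinite fusion rules this criterion fails (Theorem~\ref{thm_sharp}).

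\section{Background}

\subsection{Preliminaries}

Fix $n\ge2$. A {\em problem} $I$ consists of an alphabet $\Sigma$, subalphabets $\Sigma_1,\dots,\Sigma_n$, and regular languages $K\subseteq L\subseteq\Sigma^*$, given by deterministic finite automata. The {\em good} behaviors form $L^+=K$ and the {\em bad} ones form $L^-=L-K$. Agent $i$ observes $P_i(\rho)$, the word obtained from $\rho$ by erasing the letters outside $\Sigma_i$. The empty word is $\epsilon$.

A {\em structure} $S$ is a pair $(S^+,S^-)$ of sets of $n$-tuples. A tuple of $S^\ell$ is an {\em edge} with {\em label} $\ell\in\{+,-\}$, and a tuple in both sets counts as two edges. The $i$-th coordinates of the edges form the set $V_i(S)$ of {\em vertices of sort $i$}. Vertices of different sorts are regarded as distinct. The structure of a problem $I$, also denoted by $I$, is given by
$$I^\ell=\{(P_1(\rho),\dots,P_n(\rho))\mid\rho\in L^\ell\}.$$

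A {\em morphism} from $S$ to $S'$ is a family of maps $h_i:V_i(S)\to V_i(S')$ that sends edges to edges with the same label. We write $S\to S'$ if there is one. Two structures are {\em equivalent} if each has a morphism to the other. When the vertices are words, a morphism is {\em regular} if the inverse image of every regular language under every $h_i$ is regular, and we write $S\toreg S'$. We name the vertices of finite structures by letters. Regular morphisms compose, and every morphism from a finite structure to a problem is regular.

A relation is {\em rational} if it has the form $\{(g_1(w),\dots,g_m(w))\mid w\in W\}$, where $W$ is a regular language and the $g_i$ are homomorphisms of free monoids. Rational relations are effectively closed under union, componentwise concatenation, star, and restriction of a coordinate to a regular language. Their projections on a single coordinate are effectively regular~\cite{Berstel}.

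\begin{lemma}
\label{lem_realize}
Given two $n$-ary rational relations $S^+,S^-$, one can compute a problem whose structure is $(S^+,S^-)$, up to renaming letters.
\end{lemma}
\begin{proof}
Give each coordinate its own copy $\Sigma_i$ of the alphabet. Let $S^\ell$ be presented by $W^\ell,g^\ell_1,\dots,g^\ell_n$, and let $g^\ell$ be the homomorphism that sends a letter $a$ to $g^\ell_1(a)\cdots g^\ell_n(a)$. Put $L^\ell=\sigma_\ell\, g^\ell(W^\ell)$, where $\sigma_+,\sigma_-$ are new letters that no agent observes.
\end{proof}

We therefore treat pairs of rational relations, and in particular finite structures, as problems.

\subsection{Previous work: joint observability and fusion rules}

A problem satisfies JO if no good behavior has the same $n$ projections as a bad one~\cite{TripakisIPL}. Let $\Lambda$ be the structure with a single tuple, carrying both labels. Every structure has a morphism to $\Lambda$, and
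\begin{equation}
\label{eq_JO}
I\text{ violates JO}\iff\Lambda\to I .
\end{equation}

Ritsuka and Rudie~\cite{RRuniform} observed that solving a problem under a fusion rule means finding a morphism. We use this as the definition.

\begin{definition}[Architecture]
A {\em fusion rule} is a structure $F$, finite or infinite, with $F^+\cap F^-=\emptyset$. An {\em architecture} is a family $\cF$ of fusion rules. The set $\Sol(\cF)$ consists of the problems $I$ that have a morphism $(f_1,\dots,f_n)$ to some $F\in\cF$. The set $\Solfs(\cF)$ is defined in the same way, with each $f_i$ required to be {\em finite-state}: it takes finitely many values, each on a regular language.
\end{definition}

Here $f_i$ is the local decision function of agent $i$, and $F^+$ and $F^-$ list the combinations of local decisions that are read as ``good'' and ``bad''. Other combinations must not occur.

\begin{definition}[Downward Closure]
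A {\em condition} is a set $\cC$ of problems. It is {\em downward closed} if $J\to I$ and $I\in\cC$ imply $J\in\cC$. It is {\em weakly downward closed} if $J\toreg I$ and $I\in\cC$ imply $J\in\cC$.
\end{definition}

By composition, $\Sol(\cF)$ is downward closed and $\Solfs(\cF)$ is weakly downward closed. Both imply JO.

A {\em test} is any algorithm which, given a problem, accepts, rejects, or runs forever. It is {\em terminating} if it halts on every problem, and {\em sound} if every problem it accepts satisfies JO. A condition is {\em semi-decidable} if it is the set of problems accepted by some test. A test may give different answers on equivalent problems.

\section{Decentralized Observability: {\em At Least One Can Tell within $k$ Rounds}}

\subsection{The $\OCT_k$ condition}

OCT asks that for each behavior there be an agent whose observation rules out all behaviors of the opposite label~\cite{TR}. If this fails, the agents may set aside the behaviors that somebody already handles, and ask the same question about the rest.

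\begin{definition}[At Least One Can Tell within $k$ Rounds]
Let $L_0=L$. Let $L_{k+1}$ be the set of $\rho\in L_k$ such that, for every $i$, some $\rho_i\in L_k$ of the opposite label has $P_i(\rho_i)=P_i(\rho)$. For $k\ge1$, the condition $\OCT_k$ holds if $L_k=\emptyset$. The condition $\OCT_*$ holds if $\OCT_k$ holds for some $k$.
\end{definition}

Thus $\OCT_1$ is OCT. The rounds require no communication between agents. Each agent reports the first round in which its observation is unambiguous, with the corresponding verdict, and the earliest report prevails. This is the scheme of Kumar and Takai~\cite{KT}. Their $N$-inference observability asks that $L_{N+1}$ contain behaviors of at most one label, so it lies between $\OCT_{N+1}$ and $\OCT_{N+2}$.

For two examples, let $\Sigma_1=\{a\}$ and $\Sigma_2=\{b\}$. If $L=\{\epsilon,a,b,ab\}$ and $K=\{ab\}$, then $L_1=\{ab\}$ and $L_2=\emptyset$. If $L=(ab)^*b^*$ and $K=(ab)^*$, as in~\cite{TR}, then $L_{2k}=(ab)^kL$. This second problem satisfies JO and violates $\OCT_*$.

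\subsection{Tree queries}

The {\em incidence graph} of a structure has a node for each vertex and each edge, and joins each edge to its $n$ vertices. A {\em tree} is a nonempty finite structure whose incidence graph is connected and acyclic. A {\em forest} is a finite, possibly empty, disjoint union of trees. The {\em distance} between two vertices is the least number of steps from one to the other, where a step joins two vertices of a common edge. A tree has {\em depth at most $k$} if some vertex, called the root, is within distance $k$ of all vertices.

We write $S\preceq_k S'$ if every tree of depth at most $k$ that has a morphism to $S$ has one to $S'$. This relation is reflexive and transitive. For a set $\cT$ of finite structures, $\Forb(\cT)$ is the set of problems to which no member of $\cT$ has a morphism.

\begin{definition}[Tree Test]
A {\em tree test} is a terminating test whose only access to its input $I$ is through {\em tree queries}: it writes down a tree $T$ and is told whether $T\to I$. Each query may depend on earlier answers.
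\end{definition}

It is convenient to describe rooted trees by {\em patterns}. The only pattern of sort $i$ and depth at most $0$ is the empty set. A pattern of sort $i$ and depth at most $k+1$ is a set of {\em branches} $(\ell,(p_j)_{j\ne i})$, where $\ell$ is a label and $p_j$ is a pattern of sort $j$ and depth at most $k$. A vertex $x$ of sort $i$ {\em satisfies} the pattern if, for each branch, $x$ lies on an edge labeled $\ell$ whose $j$-th vertex satisfies $p_j$ for all $j\ne i$.

Reading a tree of depth at most $k$ from its root gives a nonempty pattern of depth at most $k$. This pattern is satisfied exactly by the images of the root under morphisms, and every nonempty pattern arises in this way. There are finitely many patterns of depth at most $k$. So in the definition of $\preceq_k$ it suffices to consider a finite list of trees, computable from $k$.

\begin{lemma}
\label{lem_trees}
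Let $I$ be a problem.
\begin{enumerate}
\item[(a)] Whether $T\to I$ is decidable from $I$ and the tree $T$, in polynomial time if $T$ is fixed.
\item[(b)] For each $k$, one can compute a finite structure $I/k$ with $I\toreg I/k$ and $I/k\preceq_k I$.
\end{enumerate}
\end{lemma}
\begin{proof}
The set $X_p$ of vertices that satisfy a pattern $p$ of sort $i$ is
$$X_p=P_i(L)\cap\bigcap_{(\ell,(p_j))\in p}P_i\Big(L^\ell\cap\bigcap_{j\ne i}P_j^{-1}(X_{p_j})\Big).$$
By induction it is effectively regular, and for fixed $p$ it has a nondeterministic automaton of polynomial size. Checking emptiness gives (a).

For (b), identify two vertices of the same sort if they satisfy the same patterns of depth at most $k$, and let $I/k$ be the image of $I$. There are finitely many classes and they are effectively regular. Hence $I/k$ is computable and the quotient map is regular.

We show by induction on the depth, up to $k$, that if the class of $x$ satisfies a pattern then so does $x$. Let $x$ have sort $i$ and take a branch $b=(\ell,(p_j))$ of the pattern. It is witnessed in $I/k$ by the image of some $(y_1,\dots,y_n)\in I^\ell$ with $y_i$ in the class of $x$. By induction, $y_j$ satisfies $p_j$ for $j\ne i$. So $y_i$ satisfies the pattern $\{b\}$, and therefore $x$ does too. This gives $I/k\preceq_k I$.
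\end{proof}

In particular, the set of problems $D$ with $D\preceq_k I$ is $\Forb(\cT)$ for a finite set of trees $\cT$ computable from $I$ and $k$.

\subsection{The negation of $\OCT_k$}

Part (b) of the next lemma says that shallow tree queries cannot distinguish a problem that violates $\OCT_k$ from one that violates JO.

\begin{lemma}
\label{lem_oct}
Let $k\ge1$.
\begin{enumerate}
\item[(a)] $\OCT_k=\Forb(\{W_k^+,W_k^-\})$ for two trees computable from $k$. Hence $\OCT_k$ is decidable and $\OCT_*$ is semi-decidable, and both are downward closed and imply JO.
\item[(b)] If $I$ violates $\OCT_k$, then every tree of depth at most $k$ has a morphism to $I$.
\item[(c)] Some finite structure satisfies $\OCT_*$ and violates $\OCT_k$.
\end{enumerate}
\end{lemma}
\begin{proof}
For a set $E$ of edges of $I$, let $\Phi(E)$ be the set of all edges $e$ of $I$ such that every vertex of $e$ lies on an edge of $E$ with the label opposite to that of $e$. Membership of a behavior in $L_r$ depends only on its edge. The corresponding sets of edges satisfy $E_{r+1}=E_r\cap\Phi(E_r)$. Since $\Phi$ preserves inclusion and $\Phi(E_0)\subseteq E_0$, we get $E_r=\Phi^r(E_0)$.

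(a) Let $W_0^\ell$ be a single edge labeled $\ell$, called its top edge. Let $W_{r+1}^\ell$ consist of a top edge labeled $\ell$ with, at each of its vertices, a new copy of $W_r^{-\ell}$ attached by the vertex of the same sort of its top edge. By induction, an edge labeled $\ell$ is in $E_r$ iff it is the image of the top edge under a morphism from $W_r^\ell$. This gives the equality. The condition implies JO by~(\ref{eq_JO}), because $W_k^+\to\Lambda$.

(b) Let $X_r$ be the set of vertices that lie on edges of $E_r$ of both labels. All vertices of an edge of $E_{r+1}$ belong to $X_r$. By induction on $r$, a vertex of $X_r$ therefore satisfies every pattern of its sort of depth at most $r+1$. If $E_k\neq\emptyset$, then $X_{k-1}$ has vertices of every sort.

(c) The tree $W_k^+$ violates $\OCT_k$ by (a). Since $n\ge2$, every nonempty forest has a vertex that lies on only one edge. So every round removes an edge of $W_k^+$ until none is left.
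\end{proof}

\section{Two Constructions}

We now build problems that depend on the outcome of a computation. They will be used against a test by letting that computation be the run of the test itself.

\subsection{Machines}

A {\em machine} $M$ is a deterministic Turing machine started on the empty tape. It accepts, rejects, or runs forever, and it takes at least one step. Write its instantaneous descriptions as words with end markers, so that a step applies one of finitely many rewriting rules around the state symbol. Following Bennett~\cite{Bennett}, a {\em configuration} is such a description followed by a word of rule names, and a step also appends the name of the rule used.

The set $\Conf$ of all configurations, reachable or not, is regular. So is the set $\Acc$ of those in the accepting state. The step function $\nu$ is a rational partial function on $\Conf$, undefined in halting states. It is injective, since the last rule name tells how to undo the step. The initial configuration $c_0$ has no rule names, so it is not in the range of $\nu$. Let $c_r=\nu^r(c_0)$ when this is defined, and let $\Run$ be the set of all $c_r$. Then
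\begin{equation}
\label{eq_run}
c\in\Run\iff\nu(c)\in\Run\qquad\text{whenever $\nu(c)$ is defined.}
\end{equation}

\subsection{Gluing}

The first construction is equivalent to $I$ unless $M$ accepts. If $M$ does accept, it admits a morphism from every problem whose shallow trees occur in $I$, whatever cycles that problem has.

\begin{lemma}
\label{lem_glue}
From a problem $I$ and a machine $M$ one can compute a problem $G=G(I,M)$ such that:
\begin{enumerate}
\item[(a)] If $M$ does not accept, then $G$ is equivalent to $I$. If $M$ rejects, then moreover $G\toreg I$.
\item[(b)] If $M$ accepts after $t$ steps, then $D\toreg G$ for every problem $D\preceq_{t+1}I$.
\end{enumerate}
\end{lemma}
\begin{proof}
A {\em block} of sort $i$ is a word $[c|x]$, where $c\in\Conf$ is its {\em clock}, $x\in V_i(I)$ is its {\em value}, and the three delimiters are new letters. Define the following $n$-ary relations.
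\begin{itemize}
\item $\Live^\ell$ consists of the tuples $([d_1|x_1],\dots,[d_n|x_n])$ such that $(x_1,\dots,x_n)\in I^\ell$ and $\{d_1,\dots,d_n\}\subseteq\{c,\nu(c)\}$ for some $c$ in the domain of $\nu$.
\item $\Start^\ell$ consists of the tuples of $\Live^\ell$ in which all clocks are $c_0$.
\item $\Dead$ consists of the tuples in which one coordinate is a block of the corresponding sort with its clock in $\Acc$, and all other coordinates are $\epsilon$.
\end{itemize}
These relations are rational. For $\Live^\ell$, take the finite union over the choices of the coordinates that carry $\nu(c)$. Put
\begin{equation}
\label{eq_G}
G^\ell=(\Live^\ell\cup\Dead)^*\;\Start^\ell\;(\Live^\ell\cup\Dead)^* .
\end{equation}

\medskip\noindent\underline{Proof of (a).}
The map $x\mapsto[c_0|x]$ shows $I\to G$. For the converse, call a block {\em genuine} if its clock is in $\Run$. Factor an edge of $G^\ell$ as in~(\ref{eq_G}). By~(\ref{eq_run}), the $n$ blocks of a factor in $\Live^\ell$ are either all genuine or all not genuine. The blocks of the factor in $\Start^\ell$ are genuine. No factor in $\Dead$ has a genuine block, because $M$ does not accept. So every coordinate of the edge has a genuine block, and the first genuine blocks of the $n$ coordinates all come from one factor in $\Live^\ell$. Sending each vertex to the value of its first genuine block is therefore a morphism $G\to I$.

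If $M$ rejects, then $\Run$ is finite. A finite automaton can then locate the first genuine block and check that its value lies in a given regular language. So the morphism is regular.

\medskip\noindent\underline{Proof of (b).}
By Lemma~\ref{lem_trees}(b) we may replace $D$ by $D/(t+1)$. So let $D$ be finite, in which case any morphism $D\to G$ will do. We may also assume that $D$ is nonempty and connected.

Let $U$ be the universal cover of the incidence graph of $D$, and let $\Gamma$ be its group of deck transformations. The graph $U$ is connected, acyclic and locally finite. The group $\Gamma$ is free, it acts freely on the nodes of $U$, and its orbits are the fibers of the covering map~\cite[Sections 1.3 and 1.A]{Hatcher}. With sorts and labels lifted from $D$, we view $U$ as a structure, and the covering map is a morphism $U\to D$.

For an edge $e$ and a vertex $v$ of $U$, let $d(e,v)$ be the least distance from a vertex of $e$ to $v$. Let $U_e$ consist of the edges all of whose vertices $v$ have $d(e,v)\le t$. Then $U_e$ is a tree of depth at most $t+1$, and it contains every vertex $v$ with $d(e,v)\le t$. Since $U_e\to D$ and $D\preceq_{t+1}I$, we have $U_e\to I$.

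Choose representatives $e_1,\dots,e_m$ of the orbits of edges, and morphisms $h_{e_a}:U_{e_a}\to I$. Every edge is uniquely of the form $\gamma e_a$, and we put $h_{\gamma e_a}=h_{e_a}\circ\gamma^{-1}$. Then
\begin{equation}
\label{eq_equivariant}
h_{\gamma e}(\gamma v)=h_e(v)\qquad\text{for all $\gamma\in\Gamma$, all edges $e$, and all vertices $v$ of $U_e$.}
\end{equation}
Every free group has a linear order that is invariant under left multiplication~\cite{ClayRolfsen}. Fix one on $\Gamma$, and order the edges $\gamma e_a$ of $U$ lexicographically by $(a,\gamma)$. The action of $\Gamma$ preserves this order. For a vertex $v$ of $U$, define the finite word
$$w(v)=\prod_{e\,:\,d(e,v)\le t}\big[\,c_{d(e,v)}\,\big|\,h_e(v)\,\big],$$
with the blocks written in increasing order of $e$. As $\Gamma$ preserves distances and the order, (\ref{eq_equivariant}) gives $w(\gamma v)=w(v)$. So $w$ defines a map on the vertices of $D$.

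Every edge of $D$ lifts to $U$. It remains to show that $(w(v_1),\dots,w(v_n))\in G^\ell$ for every edge $f=(v_1,\dots,v_n)$ of $U$ labeled $\ell$. This tuple is a componentwise product, in increasing order, of one factor for each edge $e$ with $r_e:=\min_i d(e,v_i)\le t$. The $i$-th coordinate of that factor is the block that $e$ contributes to $w(v_i)$, or $\epsilon$ if there is none. Each $d(e,v_i)$ is $r_e$ or $r_e+1$. There are two cases.
\begin{itemize}
\item $r_e<t$. Then $f$ is an edge of $U_e$. All $n$ blocks are present, their values form the edge $h_e(f)\in I^\ell$, and their clocks lie in $\{c_{r_e},\nu(c_{r_e})\}$. The factor is in $\Live^\ell$.
\item $r_e=t$. Every block present has clock $c_t\in\Acc$. The factor is a product of members of $\Dead$.
\end{itemize}
Finally, the edge $e=f$ has $r_e=0<t$, and its factor is in $\Start^\ell$. So the tuple is in $G^\ell$.
\end{proof}

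The invariant order is what allows a cycle of $D$ to close up in $G$. An automaton can match blocks only from left to right, and after a trip around the cycle the same blocks must appear in the same sequence.

\subsection{Unfolding}

The second construction unfolds $I$ into trees, and cuts them off when $M$ halts.

\begin{lemma}
\label{lem_unfold}
From a problem $I$ and a machine $M$ one can compute a problem $H=H(I,M)$ such that, if $M$ halts after $t$ steps, then:
\begin{enumerate}
\item[(a)] $I\preceq_{t+1}H$.
\item[(b)] $H\toreg Y\to I$ for a forest $Y$ computable from $I$ and $t$.
\end{enumerate}
\end{lemma}
\begin{proof}
A {\em list} is a finite sequence of configurations, written as a word with separators. Define a partial function on lists by
$$s(d_1,\dots,d_m)=(c_0,\nu(d_1),\dots,\nu(d_m))\qquad(m\ge0).$$
It is rational and injective.

Let $0,1,\#$ be new letters and $\Delta=\Sigma\cup\{0,1\}$. Let $\pi$ be the projection of $\Delta^*$ onto $\Sigma^*$, and $\hat P_i$ its projection onto $(\Sigma_i\cup\{0,1\})^*$. Give the letters $a\in\Delta$ distinct binary codes $\beta(a)$ of equal length. Let $g_j$ be the homomorphism with $g_j(a)=\beta(a)P_j(\pi(a))$.

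Consider all triples $(i,z,y)$ where $i$ is an agent, $z\in\Delta^*$ has $\pi(z)\in L$, and $y$ is a list in the domain of $s$. Each triple contributes to $H$ one edge, with the label of $\pi(z)$. Its vertices are
$$\hat P_i(z)\,\#\,y\quad\text{of sort $i$ (the {\em parent}),}\qquad
0^i1\,g_j(z)\,\#\,s(y)\quad\text{of each sort $j\ne i$ (the {\em children}).}$$
The edges with a given $i$ and label $\ell$ form a rational relation $R_i^\ell$, so $H$ is a problem. The map $u\#y\mapsto\pi(u)$ sends this edge to the edge of the behavior $\pi(z)$. It is thus a morphism $H\to I$, and it is regular.

A child determines its triple. Indeed, $i$ is read from the prefix $0^i1$, the word $z$ from the remaining bits before $\#$, and $y$ from $s(y)$.

Now suppose that $M$ halts after $t$ steps, and put $k=t+1$. The $r$-th entry of $s^r(y)$ is $c_{r-1}$. Hence $s^{k+1}$ is nowhere defined, while $s^k$ is defined on the empty list.

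\medskip\noindent\underline{Proof of (a).}
Let $u\in(\Sigma_i\cup\{0,1\})^*$. We claim that if $\pi(u)$ satisfies in $I$ a nonempty pattern $p$ of sort $i$ and depth at most $r$, and $s^r(y)$ is defined, then $u\#y$ is a vertex of $H$ that satisfies $p$. Taking $r=k$ and the empty list then gives (a).

We use induction on $r$. Take a branch $(\ell,(p_j))$ of $p$, witnessed by $\rho\in L^\ell$ with $P_i(\rho)=\pi(u)$. Insert the bits of $u$ into $\rho$ to obtain $z$ with $\pi(z)=\rho$ and $\hat P_i(z)=u$. The edge of $(i,z,y)$ has label $\ell$ and parent $u\#y$. Its child of sort $j$ has the form $u_j\#s(y)$ with $\pi(u_j)=P_j(\rho)$. This child satisfies $p_j$, trivially if $p_j$ is empty and by induction otherwise.

\medskip\noindent\underline{Proof of (b).}
For each vertex $a$ of $I/k$, build a tree as follows. The root is a copy of $a$. To each vertex at distance less than $k$ from the root, which is a copy of some $b$, attach one copy of every edge of $I/k$ through $b$, with new copies of the other vertices. This tree has depth at most $k$ and has a morphism to $I/k$, hence also to $I$. Let $Y$ be the disjoint union of these trees. Then $Y\to I$.

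Let $q$ be the regular morphism $H\to I\to I/k$. Give a vertex of $H$ {\em level} $0$ if it is not a child, and otherwise one more than the level of the parent in its unique triple. Since $s^{k+1}$ is nowhere defined, levels are well defined and at most $k$.

By induction on $r$, we send each vertex $v$ of level $r$ to a copy $\psi(v)$ of $q(v)$ at distance $r$ from a root. For $r=0$, take the root that copies $q(v)$. Next, let $e$ be the edge of a triple whose parent $v$ has level $r$, so that $r<k$. Send its children to the new vertices of the copy of $q(e)$ attached to $\psi(v)$. Every vertex is assigned exactly once, so $\psi$ is a morphism $H\to Y$.

The fibers of $\psi$ are regular, by induction on the distance from the root. The fiber of a root is a fiber of $q$ minus the regular set of children. The fiber of any other vertex is a projection of some $R_i^\ell$, after restricting the parent to the fiber of the vertex above and each child to a fiber of $q$. As $Y$ is finite, $\psi$ is regular.
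\end{proof}

\section{Decidability, Optimality, Finite Implementation}

We use Kleene's recursion theorem~\cite{Rogers} in the following form. Let $\cA$ be a test, and let $M\mapsto J_M$ be a total computable map from machines to problems. Then one can compute a machine $M$ that accepts, rejects, or runs forever exactly as $\cA$ does on $J_M$.

\subsection{Characterization of the decidable conditions}

\begin{theorem}
\label{thm_normal}
For every terminating test $\cA$ there is a tree test $\cA'$ such that, for every problem $I$:
\begin{itemize}
\item if $\cA'$ accepts $I$, then $\cA$ accepts some problem $J$ with $I\toreg J$;
\item if $\cA'$ rejects $I$, then $\cA$ rejects some problem $J$ with $J\toreg I$.
\end{itemize}
Consequently, a weakly downward closed condition is decidable iff it is decided by a tree test.
\end{theorem}
\begin{proof}
We first associate to each problem $Q$ a verdict and a set of problems $N(Q)$. By the recursion theorem, compute a machine $M$ that behaves as $\cA$ does on
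$$J=G\big(H(Q,M),M\big).$$
Since $\cA$ terminates, $M$ halts. Run it, let $t$ be its number of steps, and let the verdict of $Q$ be its answer.
\begin{itemize}
\item The verdict is ``accept''. Let $N(Q)=\{D\mid D\preceq_{t+1}Q\}$. By Lemma~\ref{lem_unfold}(a), every $D\in N(Q)$ has $D\preceq_{t+1}H(Q,M)$. So $D\toreg J$ by Lemma~\ref{lem_glue}(b), and $\cA$ accepts $J$.
\item The verdict is ``reject''. By Lemmas~\ref{lem_glue}(a) and~\ref{lem_unfold}(b), we can compute a forest $Y$ with $J\toreg H(Q,M)\toreg Y\to Q$. Let $N(Q)=\{D\mid Y\to D\}$. Since $Y$ is finite, every $D\in N(Q)$ has $J\toreg D$, and $\cA$ rejects $J$.
\end{itemize}
In both cases $Q\in N(Q)$, and membership in $N(Q)$ is settled by finitely many tree queries that are computable from $Q$.

On input $I$, the test $\cA'$ enumerates all problems $Q$ and uses tree queries to check whether $I\in N(Q)$. It returns the verdict of the first $Q$ for which this holds. It halts at the latest when it reaches $Q=I$, and the two cases above give the two required properties.

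If $\cA$ decides a weakly downward closed condition, these properties show that $\cA'$ decides the same condition. Conversely, a tree test can be simulated by Lemma~\ref{lem_trees}(a).
\end{proof}

For tests that may run forever, the positive half of this argument remains available.

\begin{lemma}
\label{lem_open}
Suppose that a test $\cA$ accepts every problem equivalent to $I$. Then one can compute from $\cA$ and $I$ a number $k\ge1$ and a problem $J$ accepted by $\cA$, such that $D\toreg J$ for every problem $D\preceq_k I$.
\end{lemma}
\begin{proof}
Let $M$ behave as $\cA$ does on $J=G(I,M)$. If $M$ did not accept, then $J$ would be equivalent to $I$ by Lemma~\ref{lem_glue}(a). Then $\cA$ would accept $J$, and so $M$ would accept after all. Thus $M$ accepts, after some number $t$ of steps. Take $k=t+1$ and apply Lemma~\ref{lem_glue}(b).
\end{proof}

\begin{theorem}
\label{thm_semi}
A downward closed condition $\cC$ is semi-decidable iff it is the union of the conditions $\Forb(\cT)$ over a recursively enumerable family of finite sets $\cT$ of trees.
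\end{theorem}
\begin{proof}
Such a union is semi-decidable by Lemma~\ref{lem_trees}(a). Conversely, let $\cA$ accept exactly $\cC$. Enumerate the problems $I\in\cC$, and for each compute $k$ by Lemma~\ref{lem_open}. The set $\{D\mid D\preceq_k I\}$ contains $I$, and it is contained in $\cC$ by downward closure. It equals $\Forb(\cT)$ for a computable finite set of trees $\cT$.
\end{proof}

\subsection{Comparison of $\OCT_k$ with arbitrary conditions}

The next theorem does not ask a test to decide solvability in an architecture. The test only has to accept the solvable problems, and it may answer as it likes on all other jointly observable ones.

\begin{theorem}
\label{thm_optimal}
\leavevmode
\begin{enumerate}
\item[(a)] Let $\cC$ be weakly downward closed. Some terminating sound test accepts every problem in $\cC$ iff $\cC\subseteq\OCT_k$ for some $k$. In particular, if $\Sol(\cF)$ or $\Solfs(\cF)$ is decidable, then it is contained in some $\OCT_k$.
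\item[(b)] Let $I$ be a problem. Some sound test accepts every problem equivalent to $I$ iff $I$ satisfies $\OCT_*$. In particular, $\OCT_*$ is the weakest semi-decidable downward closed condition that implies JO.
\end{enumerate}
\end{theorem}
\begin{proof}
In both parts, the ``if'' direction is given by the decision procedure for $\OCT_k$ of Lemma~\ref{lem_oct}(a).

(a) Let $\cA$ be such a test, and take $\cA'$ from Theorem~\ref{thm_normal}. If $\cA'$ accepted $\Lambda$, then $\cA$ would accept some $J$ with $\Lambda\to J$, which contradicts soundness by~(\ref{eq_JO}). So $\cA'$ rejects $\Lambda$. It does so after finitely many queries, all answered ``yes''. Let $k\ge1$ bound the depths of the queried trees.

Suppose that $I$ violates $\OCT_k$. By Lemma~\ref{lem_oct}(b), these queries get the same answers on $I$, so $\cA'$ rejects $I$. Hence $\cA$ rejects some $J\toreg I$. Then $J\notin\cC$, and so $I\notin\cC$.

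(b) Take $k$ and $J$ from Lemma~\ref{lem_open}. If $I$ violated $\OCT_k$, then $\Lambda\preceq_k I$ by Lemma~\ref{lem_oct}(b). This gives $\Lambda\to J$, which again contradicts soundness. So every semi-decidable downward closed condition that implies JO is contained in $\OCT_*$. By Lemma~\ref{lem_oct}(a), $\OCT_*$ is itself such a condition.
\end{proof}

For instance, no sound test accepts all problems equivalent to the example $L=(ab)^*b^*$, $K=(ab)^*$, although all of them are jointly observable.

\begin{corollary}
\label{cor_undecidable}
\leavevmode
\begin{enumerate}
\item[(a)] $\OCT_*$ is undecidable. Equivalently, it is undecidable whether a problem is $N$-inference observable for some $N$.
\item[(b)] There is no weakest decidable downward closed condition that implies JO.
\item[(c)] Suppose that $\cF$ solves some nonempty finite structure in which every vertex lies on edges of both labels. Then no condition that contains $\Solfs(\cF)$ and implies JO is decidable.
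\end{enumerate}
\end{corollary}
\begin{proof}
By Lemma~\ref{lem_oct}(c), $\OCT_*$ is contained in no $\OCT_k$, so (a) follows from Theorem~\ref{thm_optimal}(a). A weakest condition as in (b) would contain every $\OCT_k$, and is excluded in the same way. The structure in (c) is finite, so it belongs to $\Solfs(\cF)$, and no round removes any of its edges. Apply Theorem~\ref{thm_optimal}(a) to $\Solfs(\cF)$.
\end{proof}

Part (c) applies to the exclusive-or rule and to majority voting by three agents, with the rule itself as the finite structure. The second example shows that a Boolean rule can be order-preserving and still undecidable.

\subsection{Finite-state observers}

For OCT, decidability and the existence of finite-state observers are two separate theorems of~\cite{TR}. In every architecture, the first property implies the second.

\begin{theorem}
\label{thm_finite}
Let $\cF$ be an architecture. If $\Sol(\cF)$ is semi-decidable, or if $\Solfs(\cF)$ is decidable, then $\Sol(\cF)=\Solfs(\cF)$. In particular, $\Sol(\cF)$ is decidable iff $\Solfs(\cF)$ is.
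\end{theorem}
\begin{proof}
Suppose that $\Sol(\cF)$ is semi-decidable and contains $I$. Take $k$ and $J\in\Sol(\cF)$ from Lemma~\ref{lem_open}. Since $I/k\preceq_k I$, we have
$$I\toreg I/k\to J\to F\qquad\text{for some }F\in\cF .$$
The composite morphism is finite-state, because $I/k$ is finite.

Suppose instead that $\Solfs(\cF)$ is decidable and does not contain $I$. By Theorem~\ref{thm_normal}, a tree test decides $\Solfs(\cF)$. Run it on $I$, and let $Y$ be the disjoint union of the trees for which the answer is ``yes''. Then $Y\to I$, and each query of this run has the same answer on $Y$ as on $I$. So $Y\notin\Solfs(\cF)$. Every morphism from a finite structure is finite-state, so $Y\notin\Sol(\cF)$. Hence $I\notin\Sol(\cF)$.
\end{proof}

\subsection{Finitely many trees do not always suffice}

Let $F$ be a finite rule such that $\Sol(\{F\})$ is semi-decidable. Lemma~\ref{lem_open} with $I=F$ gives $\Sol(\{F\})=\{D\mid D\preceq_kF\}$ for some $k$. So one fixed list of tree queries decides this condition, in polynomial time. This is the counterpart in our setting of the dichotomy of~\cite{CM}. For infinite rules, the adaptive queries of Theorem~\ref{thm_normal} are needed.

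\begin{theorem}
\label{thm_sharp}
There is a countable fusion rule $F$ such that $\Sol(\{F\})$ is decidable, but is not $\Forb(\cT)$ for any finite set $\cT$ of finite structures.
\end{theorem}
\begin{proof}
We first construct trees $B_w$, for $w\in\{0,1\}^*$, such that
\begin{equation}
\label{eq_prefix}
B_u\to B_w\iff u\text{ is a prefix of }w .
\end{equation}
For $a\in\{2,3,4\}$, let $Z_a$ be the walk on the integers that takes $a$ steps up, one step down, and $6-a$ steps up. Let $\bar Z_a$ be the same walk traversed backwards. We call both {\em segments of type $a$}. For $w=b_1\cdots b_m$, start at height $0$, take one step up, and follow
$$Z_4\;\bar Z_{2+b_1}\,Z_4\;\cdots\;\bar Z_{2+b_m}\,Z_4 .$$
Each segment joins heights $1$ and $6$, and its interior stays strictly between them. The successive positions of this walk are distinct vertices of $B_w$, of sort $1$ at even heights and sort $2$ at odd heights. A step between heights $h$ and $h+1$ is an edge, labeled $+$ if $h$ is even and $-$ otherwise. Its other $n-2$ vertices are new.

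If $u$ is a prefix of $w$, then $B_u$ is contained in $B_w$. Conversely, consider a morphism $B_u\to B_w$. The sort of a position and the label of a step from it determine whether the step goes up. So the morphism shifts all heights by a constant, and this constant is $0$ since both walks span the heights $0$ to $6$. It therefore sends the first step to the first step, and each segment onto a segment, from end to end. Crossing a segment of type $a$ upwards requires a step down from height $a+1$ to height $a$, so types are preserved. Consecutive segments have different types. By induction, the $j$-th segment goes onto the $j$-th segment. This proves~(\ref{eq_prefix}).

Enumerate all problems effectively as $I_0,I_1,\dots$, and put $w_0=\epsilon$. If $B_{w_m0}\to I_m$, put $u_m=w_m0$ and $w_{m+1}=w_m1$. Otherwise put $u_m=w_m1$ and $w_{m+1}=w_m0$. The words $u_m$ are computable, and none is a prefix of another. Let
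$$\cC=\Forb(\{B_{u_m}\mid m\ge0\}).$$
In the first case above, $I_m\notin\cC$. In the second case, every $u_r$ with $r>m$ extends $w_m0$, so $B_{u_r}\not\to I_m$, and only $u_0,\dots,u_m$ need to be checked. Hence $\cC$ is decidable.

Suppose that $\cC=\Forb(\cT)$ with $\cT$ finite. Each $S\in\cT$ is outside $\cC$, so $B_{u_{m(S)}}\to S$ for some $m(S)$. Each $B_{u_m}$ is outside $\cC$, so $S\to B_{u_m}$ for some $S\in\cT$, and then $m=m(S)$ by~(\ref{eq_prefix}). This cannot hold for infinitely many $m$.

Finally, let $F$ be the disjoint union of all members of $\cC$. The trees $B_{u_m}$ are connected, so none has a morphism to $F$. Thus $\Lambda\not\to F$, which means that $F$ is a fusion rule, and $\Sol(\{F\})=\cC$.
\end{proof}

\section{Related Work}

Decidable architectures have been proposed one at a time. They include the conjunctive one~\cite{RW}, its combination with the disjunctive one~\cite{YL}, the inference hierarchy~\cite{KT}, and OCT~\cite{TR}. On the negative side, Tripakis~\cite{TripakisIPL} proved JO undecidable, and Yin~\cite{Yin} did the same for the exclusive-or rule. Both negative results are cases of Corollary~\ref{cor_undecidable}(c). Ritsuka and Rudie compare architectures by morphisms~\cite{RRuniform}, and show that a decentralized control problem splits into one observation problem for each controllable event~\cite{RRequiv}.

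Some conditions in the literature prescribe the local decisions, for example as state estimates in a given automaton. The intersection-based condition is of this kind, and is reported to be incomparable with inference (see the discussion in~\cite{Yin}). This is consistent with our results, since fixing the observers need not give a downward closed condition. Theorem~\ref{thm_optimal}(b) states the price: a sound test that accepts a problem outside $\OCT_*$ fails to accept some equivalent problem.

The closest classification is that of Cuvelier and Morvan~\cite{CM}. For a fixed finite target, they show that the existence of a homomorphism from an automatic structure is decidable exactly when the target has finitely many critical obstructions, and that regular homomorphisms then suffice. Their inputs are synchronous relations, a smaller class than ours, so our undecidability results do not imply theirs. Our results cover infinite targets, families of targets, and arbitrary downward closed conditions, and they identify the maximal power available among all of these.

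Several ingredients of our proofs have precedents. Pairing a structure with the configuration graph of a machine underlies the reductions of~\cite{CM}, which adapt a proof of Larose and Tesson~\cite{LT}. Barcel\'o, Figueira and Morvan~\cite{BFM} prove that regular colorability of automatic graphs is undecidable, using lists of configurations of a reversible machine in which initial configurations are inserted and accepting ones are erased. Our function $s$, and the treatment of reachable and accepting clocks in Lemma~\ref{lem_glue}, are devices of the same kind. Lemma~\ref{lem_glue} adds to the clocks a family of local morphisms, arranged by an invariant order on a universal cover. This is what lets it work for an arbitrary problem and close arbitrary cycles. Lemma~\ref{lem_trees}(a) is a variant of model checking tense logic on rational graphs~\cite{BG}. Theorems~\ref{thm_normal} and~\ref{thm_semi} are analogues of the Kreisel--Lacombe--Shoenfield and Rice--Shapiro theorems (see~\cite{Rogers}), and our use of self-reference comes from that tradition. Those theorems concern arbitrary programs, whereas here the self-referential input must be a finite automaton, with all its unreachable configurations present.

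\section{Conclusions}

For regular problems with two or more agents, a downward closed condition is decidable exactly when tree queries decide it. It follows that every architecture with decidable solvability is subsumed by a bounded number of rounds of {\em at least one can tell}, and needs only finite-state observers. To verify problems beyond $\OCT_*$, one must either restrict the plants or the observation alphabets, or use a test that treats equivalent problems differently. Our theorems do not classify such restricted settings. They also give no useful estimate of the number of rounds, which comes from the running time of a self-referential machine.

\end{document}
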